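\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{float}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\pf}{\noindent\textit{Proof:\,} }
\newcommand{\done}{\ $\Box$\medskip}

\floatstyle{plain}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\begin{center}
\textbf{\Large Optimal Reduced Isotonic Regression on Arbitrary Orders\\[3pt] in Almost Linear Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\subsubsection*{Abstract}
A reduced isotonic regression is the best order-preserving fit that uses at most $b$ distinct values.
Exact algorithms have relied on the order being linear, or on a loss such as $L_2$ for which it is enough to merge steps of the unrestricted regression.
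In general the optimum can split those steps and even reverse their order, and no polynomial-time algorithm appears to have been known, even for $L_1$.
Here we show that the problem is tractable for every partial order and every convex loss.
For a dag with $n$ vertices and $m$ arcs, and integer data bounded by $W$, we find an optimal $L_1$ reduced isotonic regression in $(n+m)^{1+o(1)}\log^{O(1)}W$ time, independent of $b$.
For $L_p$, $p>1$, we come within $\epsilon$ of the optimum in the same time, with $\log(W/\epsilon)$ in place of $\log W$.
The algorithm also finds the global optimum of total variation denoising with at most $b$ values, on any graph.
In all of these problems the optimal cost is a convex function of $b$.
For $p<1$ the problem is NP-hard.
\medskip

\noindent
\textbf{Keywords}: reduced isotonic regression, partial order, convex loss, total variation, quantization, Monge property, minimum cut

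\section{Introduction}

Isotonic regression fits a function under the sole assumption that it respects an ordering.
With one independent variable the ordering is linear, but with several, such as dose and age, it is only partial.
We represent it by a directed acyclic graph (dag) with vertex set $V$, having $n$ vertices and $m$ arcs.
A function $x$ on $V$ is \textit{isotonic} iff $x_u\le x_v$ for every arc $(u,v)$.
Given values $y_v$ and nonnegative weights $w_v$, an $L_p$ \textit{isotonic regression} minimizes
\begin{equation}
\sum_{v\in V} w_v\,|x_v-y_v|^p \label{eqn:Lp}
\end{equation}
over the isotonic functions.
A \textit{step} of $x$ is the set of all vertices at which it takes a given value, and $x$ is a \textit{$b$-step function} iff it has at most $b$ steps.
Steps need not be connected.
A \textit{$b$-step reduced isotonic regression} minimizes~(\ref{eqn:Lp}) over the isotonic $b$-step functions.
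Such regressions are used to control overfitting and to summarize data by a few ordered classes~\cite{Haiminen,SchellSingh}.
Following Hardwick and Stout~\cite{HardwickStout}, we call the steps of the unrestricted regression \textit{pieces}, and write \inter{i}{j} for the integers $i\ldots j$.

For a linear order, Fisher's dynamic program~\cite{Fisher} can be adapted to find the optimum in $O(bn^2)$ time once the errors of all intervals are known~\cite{HardwickStout}.
For $L_2$, Haiminen, Gionis and Laasonen~\cite{Haiminen} observed that optimal steps can be formed by merging pieces.
This turns the problem into 1-dimensional $k$-means clustering, and Hardwick and Stout used it to obtain $O(n+br)$ time, where $r$ is the number of pieces.
The clustering problem has a long history of its own~\cite{AST,Gronlund,Wu}, and Chi and Lian~\cite{ChiLian} recently solved it in $O(r\log r)$ time.
Merging pieces is also valid for $L_2$ on partial orders, and Tatti~\cite{Tatti} used this approach on grids.

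For other losses it fails.
Hardwick and Stout showed that an optimal $L_1$ regression may have to split a piece, and so their fast method for $L_1$ is only an approximation.
On a partial order the pieces may even be in the wrong order.
Take two incomparable chains with unit weights and values 10, 4, 4 and 6, 6, 0, and two isolated vertices of weight 100 with values 0 and 10.
The $L_1$ isotonic regression is 4 on the first chain and 6 on the second.
The optimal 2-step regression is 10 on the first chain and 0 on the second.
Fisher's approach does not help either, since its states are now the upper sets of the order, and there may be exponentially many.
We know of no earlier polynomial-time algorithm for $L_1$ on a general dag when $b$ is part of the input.

We show that limiting the number of steps adds only logarithmic factors to the cost of a minimum cut.
Section~\ref{sec:structure} states the general theorem, which allows a different convex loss at each vertex and includes total variation penalties.
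It then shows that choosing the $b$ values is a shortest path problem with the Monge property.
Standard Monge algorithms are too slow here, since each matrix entry is a minimum cut and the number of candidate values is exponential in the number of bits of precision.
Section~\ref{sec:algorithm} overcomes both difficulties, using the fact that the sets needed in each stage of the dynamic program form a chain.
Section~\ref{sec:Lp} gives almost linear algorithms for $L_p$, $p\ge1$, and shows that the problem is NP-hard for $p<1$.

Several ingredients are known.
When the permitted values are prescribed, the decomposition into nested cuts and their computation by bisection are standard~\cite{ChambolleDarbon,Hochbaum,HochbaumQueyranne,StoutPartition,Topkis}.
When there are no arcs, a Monge recurrence over the values appears in facility location on a line~\cite{HassinTamir}.
Replacing the limit $b$ by a penalty, and splicing paths, is due to Aggarwal, Schieber and Tokuyama~\cite{AST}.
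Storing a dynamic program as a piecewise function of the last value is familiar from change-point detection~\cite{Rigaill}.
What is new is the Monge property in the presence of arbitrary arcs (Proposition~\ref{prop:monge}), the chain property (Proposition~\ref{prop:runs}), and the algorithm built on them.

\section{Regression with Few Values}\label{sec:structure}

Consider any directed graph on $V$, with each arc $(u,v)$ having a weight $\kappa_{uv}$ that is a nonnegative integer or $\infty$.
Each vertex has an integer-valued \textit{loss} $f_v$ on \inter{1}{L} which is convex, i.e., $f_v(z+1)-f_v(z)$ is nondecreasing in $z$.
The \textit{cost} of $x:V\to\inter{1}{L}$ is
\begin{equation}
\Phi(x)=\sum_{v} f_v(x_v)+\sum_{(u,v)}\kappa_{uv}\max\{x_u-x_v,\,0\}, \label{eqn:Phi}
\end{equation}
where $\infty\cdot0=0$.
Infinite weights give isotonic regression, while opposite arcs of equal weight give the total variation penalty $\kappa_{uv}|x_u-x_v|$.

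Let $W\ge2$ be an upper bound on $n$, $m$, $L$, the finite arc weights, and all $|f_v(z)|$.
The losses are \textit{piecewise polynomial with $N$ segments} if each $f_v$ is given by dividing \inter{1}{L} into intervals, $N$ in all, on each of which it is a polynomial of degree at most $\log_2W$ with integer coefficients of magnitude at most $W$.
Absolute, quantile, Huber and squared losses have $N=O(n)$.
We will show

\begin{theorem}\label{thm:main}
Given a directed graph, a number of steps $b\ge1$, and convex piecewise polynomial losses with $N$ segments, a $b$-step function of minimum cost can be found deterministically in
$$(m+N)^{1+o(1)}\log^{O(1)}W$$
time.
For arbitrary convex losses, one can be found using $O(n^2\log^5W)$ evaluations of the losses and $\bigl((n+m)^{1+o(1)}+n^2\bigr)\log^{O(1)}W$ additional time.
\end{theorem}

Note that the time is polynomial in $\log L$, so the grid of values can be exponentially fine.

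We make two adjustments to the problem.
First, replace every infinite weight by $2nW+1$.
A function violating such an arc then costs more than $nW$, which is worse than any constant function, so the optima are unchanged.
For $U\subseteq V$, let $\kappa(U)$ be the total weight of the arcs from $U$ to $V\setminus U$.
This function is \textit{submodular}:
$$\kappa(S\cup T)+\kappa(S\cap T)\le\kappa(S)+\kappa(T).$$
The second sum in~(\ref{eqn:Phi}) equals $\sum_{t\ge1}\kappa(\{x\ge t\})$, where $\{x\ge t\}$ denotes $\{v:x_v\ge t\}$.

Second, add two dummy values, 0 and $L+1$.
Choose an integer $M=W^{O(1)}$ with $M\ge nW+(L+1)\max_U|\kappa(U)|$, and set $f_v(0)=f_v(L+1)=H$, where $H=3M$.
Since $H\ge3W$, the losses remain convex.
A function that uses a dummy value costs at least $2M$, while every other function has $|\Phi(x)|\le M$.

\subsection{Prescribed Values}

For $U\subseteq V$ and $0\le a<c\le L+1$, define
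$$
F_U(z)=z\,\kappa(U)+\sum_{v\in U}f_v(z),\qquad g(a,c)=\min_{U\subseteq V}\,\bigl\{F_U(c)-F_U(a)\bigr\}.
$$
After division by $c-a$, the quantity being minimized is the submodular function
$$
\varphi_{a,c}(U)=\kappa(U)+\sum_{v\in U}\frac{f_v(c)-f_v(a)}{c-a}.
$$
Its minimizers are closed under intersection, and we let $U(a,c)$ denote the smallest one.
By convexity, each slope in this sum is nondecreasing in both $a$ and $c$.
Hence
\begin{equation}
\varphi_{a,c}(T)-\varphi_{a,c}(S)\ \text{ is nondecreasing in $a$ and in $c$ whenever } S\subseteq T. \label{eqn:slopes}
\end{equation}

A \textit{$k$-path} is a sequence $0=c_0<c_1<\cdots<c_k<c_{k+1}=L+1$.
Its \textit{links} are the pairs $(c_{i-1},c_i)$, and its cost is $nH+\sum_{i=1}^{k+1}g(c_{i-1},c_i)$.
The following is the standard threshold decomposition~\cite{Hochbaum,Topkis}, in the form that we need.

\begin{proposition}\label{prop:nested}
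If $a\le a'$ and $c\le c'$, where $a<c$ and $a'<c'$, then $U(a',c')\subseteq U(a,c)$.
The cost of a path is the minimum of $\Phi$ over the functions whose values lie on the path, and the pointwise smallest minimizer is given by $\{x\ge c_i\}=U(c_{i-1},c_i)$.
\end{proposition}
\pf
Let $U=U(a,c)$ and $U'=U(a',c')$.
By~(\ref{eqn:slopes}), submodularity, and the optimality of $U$,
$$
\varphi_{a',c'}(U')-\varphi_{a',c'}(U\cap U')\ \ge\ \varphi_{a,c}(U')-\varphi_{a,c}(U\cap U')\ \ge\ \varphi_{a,c}(U\cup U')-\varphi_{a,c}(U)\ \ge\ 0.
$$
Thus $U\cap U'$ minimizes $\varphi_{a',c'}$, so $U'\subseteq U$.
If the values of $x$ lie on the path and $U_i=\{x\ge c_i\}$, then telescoping gives
\begin{equation}
\Phi(x)=nH+\sum_{i=1}^{k+1}\bigl(F_{U_i}(c_i)-F_{U_i}(c_{i-1})\bigr). \label{eqn:layers}
\end{equation}
The sets $U(c_{i-1},c_i)$ are the smallest minimizers of the individual terms.
They are nested, so they do come from a function $x$.
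\done

Let $e(k)$ be the least cost of a $k$-path, $k\in\inter{0}{L}$.
By Proposition~\ref{prop:nested}, $e$ is nonincreasing.
For $k\ge1$ the best function on a $k$-path avoids the dummy values, so $e(k)$ is the optimal cost of a $k$-step function.
We may assume that $b\le L$.

The path through all values gives the smallest unrestricted minimizer $x^*$, with $\{x^*\ge c\}=U(c-1,c)$.
Comparing $(a,c)$ with $(c-1,c)$ and with $(a,a+1)$ gives
\begin{equation}
\{x^*\ge c\}\ \subseteq\ U(a,c)\ \subseteq\ \{x^*>a\}. \label{eqn:sandwich}
\end{equation}

\subsection{The Monge Property}

Proposition~\ref{prop:nested} says nothing about two links when one lies strictly inside the other, and their sets need not be nested.
Nevertheless their costs can be compared.

\begin{proposition}\label{prop:monge}
If $a\le a'<c\le c'$ then $g(a,c)+g(a',c')\le g(a,c')+g(a',c)$.
\end{proposition}
\pf
Let $S=U(a,c')$, $T=U(a',c)$, and $\varphi=\varphi_{a',c}$.
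Since $T$ minimizes the submodular function $\varphi$,
\begin{eqnarray}
\varphi(S\cup T)-\varphi(S)&\le&\varphi(T)-\varphi(S\cap T)\ \le\ 0, \label{eqn:left}\\
\varphi(S)-\varphi(S\cap T)&\ge&\varphi(S\cup T)-\varphi(T)\ \ge\ 0. \label{eqn:right}
\end{eqnarray}
Bound $g(a,c)$ by using the set $S\cup T$, and $g(a',c')$ by using $S\cap T$.
Splitting every increment at $a'$ and $c$ shows that $g(a,c)+g(a',c')-g(a,c')-g(a',c)$ is at most
\begin{eqnarray*}
&&(a'-a)\,\bigl[\varphi_{a,a'}(S\cup T)-\varphi_{a,a'}(S)\bigr]\\
&+&(c-a')\,\bigl[\varphi(S\cup T)+\varphi(S\cap T)-\varphi(S)-\varphi(T)\bigr]\\
&-&(c'-c)\,\bigl[\varphi_{c,c'}(S)-\varphi_{c,c'}(S\cap T)\bigr],
\end{eqnarray*}
where the first line is omitted if $a=a'$ and the last if $c=c'$.
The first bracket is at most 0 by~(\ref{eqn:slopes}) and~(\ref{eqn:left}).
The second is at most 0 by submodularity.
The third is at least 0 by~(\ref{eqn:slopes}) and~(\ref{eqn:right}).
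\done

This allows the splicing argument of~\cite{AST}.

\begin{proposition}\label{prop:splice}
Given a $k_1$-path, a $k_2$-path, and $k\in\inter{k_1}{k_2}$, one can form a $k$-path and a $(k_1+k_2-k)$-path of no greater total cost, using $O(k_2+1)$ operations and no evaluations of $g$.
In particular, $e$ is convex.
\end{proposition}
\pf
Let the paths be $(a_i)$ and $(c_i)$, and let $d=k-k_1$.
Take the least $i\ge1$ with $a_i\ge c_{i+d}$, which exists because $a_{k_1+1}=L+1$.
Then $a_{i-1}\le c_{i+d-1}<c_{i+d}\le a_i$.
The paths $c_0,\ldots,c_{i+d-1},a_i,\ldots,a_{k_1+1}$ and $a_0,\ldots,a_{i-1},c_{i+d},\ldots,c_{k_2+1}$ have the required sizes, and Proposition~\ref{prop:monge} bounds their total cost.
Taking $k_1=k-1$ and $k_2=k+1$ gives $2e(k)\le e(k-1)+e(k+1)$.
\done

\subsection{Locating the Values}

Although the pieces do not determine the steps, their values separate the values of the steps.
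Let $z_1<\cdots<z_r$ be the values of $x^*$, and let $z_0=0$ and $z_{r+1}=L+1$.
Partition \inter{0}{L+1} into \textit{blocks} $B_0=\{0\}$ and $B_i=\inter{z_{i-1}+1}{z_i}$, $i\in\inter{1}{r+1}$.
A path is \textit{proper} iff it has at most one value in each block.

\begin{proposition}\label{prop:blocks}
For every $k\in\inter{0}{L}$ there is a proper $j$-path of cost $e(k)$ with $j\le k$.
\end{proposition}
\pf
The 0-path is proper, so let $k\ge1$.
Among the optimal $k$-step functions choose $x$ with $\sum_v x_v$ least, and let $c_1<\cdots<c_j$ be its values.
They form a path of cost $e(k)$, and $x$ is the smallest minimizer on this path.
It suffices to show that for each $i\in\inter{1}{j}$ there is a value of $x^*$ in \inter{c_i}{c_{i+1}-1}.

Suppose there is none.
Let $T=\{x\ge c_i\}$ and $U=\{x\ge c_{i+1}\}=U(c_i,c_{i+1})$.
By~(\ref{eqn:sandwich}), $U=\{x^*\ge c_i\}$, which minimizes $\varphi=\varphi_{c_i-1,c_i}$.
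Lower the step at $c_i$ to $c_i-1$.
The only set $\{x\ge t\}$ that changes is the one for $t=c_i$, which changes from $T$ to $U$.
By~(\ref{eqn:layers}), applied to the path through all values, the cost changes by $\varphi(U)-\varphi(T)\le0$.
The new function therefore uses no dummy value, and is an optimal $k$-step function with a smaller sum, a contradiction.
\done

\section{The Algorithm}\label{sec:algorithm}

We first solve a penalized problem, in which there is no limit on the number of links but each one incurs a charge $\lambda>0$.
Throughout, $2\lambda$ is an integer of size $W^{O(1)}$.
Let $E(0)=0$ and
\begin{equation}
E(c)=\lambda+\min\,\{E(a)+g(a,c):\ a \text{ is in an earlier block than } c\}. \label{eqn:DP}
\end{equation}
Tracing back from $E(L+1)$ gives a proper path that minimizes cost plus charges.
By Proposition~\ref{prop:blocks}, it does so among all paths.

We cannot afford to tabulate $E$, which has $L+2$ entries.
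Listing all of the sets $U(a,c)$ is not promising either, since a monotone family of minimum cut problems with two parameters can have exponentially many solutions~\cite{Allman}.
Instead we only explore families along which both parameters increase.

\subsection{Using Nesting}

A set $U$ is represented by a \textit{handle}, consisting of $|U|$, $\kappa(U)$, and two balanced search trees.
One tree holds the vertices of $U$.
The other holds the left endpoint of each segment of each $f_v$, $v\in U$, together with the difference between that segment's polynomial and the preceding one (zero before the first), and it maintains subtree sums.
Summing the differences at endpoints $\le z$ gives a polynomial whose value at $z$ is $\sum_{v\in U}f_v(z)$.
Thus a membership test, or an evaluation of $F_U(z)$, takes $\log^{O(1)}W$ time.
Insertions copy their search paths, so old handles remain valid.
Adding a vertex takes $\log^{O(1)}W$ time for each of its arcs and segments.
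For arbitrary convex losses we omit the second tree, take $N=n$, and compute $F_U(z)$ from at most $n$ evaluations of losses.

Suppose that we know $S\subseteq U(a,c)\subseteq T$, and have handles for $S$ and $T$ and a list of the \textit{free set} $T\setminus S$.
Form a network by contracting $S$ into the source and $V\setminus T$ into the sink, keeping only arcs that touch the free set and giving them capacities $(c-a)\kappa_{uv}$.
Each free vertex $v$ also gets an arc of capacity $|f_v(c)-f_v(a)|$, to the sink if $f_v(c)>f_v(a)$ and from the source otherwise.
The cut with source side $U$ has capacity $F_U(c)-F_U(a)$ plus a constant.
Hence $U(a,c)$ is the smallest source side of a minimum cut, namely the set reachable from the source in the residual network of a maximum flow.
Its handle is obtained by adding free vertices to the handle of $S$.
We call this entire operation a \textit{cut}.

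A \textit{round} is a collection of cuts, not necessarily performed at the same time, whose free sets are nonempty and pairwise disjoint.
Each arc touches at most two of these sets, so the networks have total size $O(n+m)$.
A maximum flow in a network with $s$ arcs and integer capacities $W^{O(1)}$ can be found deterministically in $s^{1+o(1)}\log^{O(1)}W$ time~\cite{Brand}.
A round therefore takes $(m+N)^{1+o(1)}\log^{O(1)}W$ time.

\begin{proposition}\label{prop:chain}
Let $I\subseteq\inter{0}{L+1}$ be an interval, and let $a_t<c_t$, $t\in I$, both be nondecreasing in $t$.
Suppose $S\subseteq U(a_t,c_t)\subseteq T$ for all $t\in I$.
Then $I$ divides into at most $|T\setminus S|+1$ intervals on which $U(a_t,c_t)$ is constant.
These intervals, and handles for their sets, can be found in $O(\log W)$ rounds with free sets contained in $T\setminus S$.
\end{proposition}
\pf
By Proposition~\ref{prop:nested} the sets shrink as $t$ increases, which gives the count.
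If $I$ is empty or $S=T$ there is nothing to do.
Otherwise find $U=U(a_t,c_t)$ for the midpoint $t$ of $I$.
Recurse on the smaller indices with bounds $U$ and $T$, and on the larger ones with bounds $S$ and $U$.
The free sets at each depth of the recursion are disjoint, and there are $O(\log W)$ depths.
Finally, join adjacent intervals whose sets have the same size.
\done

Applying this to the pairs $(t-1,t)$, with $S=\emptyset$ and $T=V$, gives $x^*$, the blocks, and handles for all of the sets $\{x^*\ge t\}$.
Applying it to the links of a path gives the best function on that path.

\subsection{Using Monotonicity}

Let $A$ and $C$ be intervals of values with $\max A<\min C$.
For $c\in C$, let $\alpha(c)$ be the smallest $a\in A$ minimizing $E(a)+g(a,c)$, and let $U_c=U(\alpha(c),c)$.
However long $C$ may be, these functions have short descriptions.

\begin{proposition}\label{prop:runs}
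If $c<c'$ are in $C$ then $\alpha(c)\le\alpha(c')$ and $U_{c'}\subseteq U_c$.
Further, if $U_c=U_{c'}$ then $\alpha(c)=\alpha(c')$.
\end{proposition}
\pf
Suppose that $a=\alpha(c')$ is less than $a'=\alpha(c)$.
Then $E(a)+g(a,c)>E(a')+g(a',c)$ and $E(a')+g(a',c')\ge E(a)+g(a,c')$, and adding these contradicts Proposition~\ref{prop:monge}.
Thus $\alpha$ is nondecreasing, and $U_{c'}\subseteq U_c$ by Proposition~\ref{prop:nested}.

Now let $U=U_c$.
For all $a\in A$,
$$E(a)+g(a,c)\ \le\ \bigl(E(a)-F_U(a)\bigr)+F_U(c),$$
with equality at $a=\alpha(c)$, where the left side is minimized.
Hence $\alpha(c)$ minimizes the right side, and every minimizer of the right side minimizes the left.
It follows that $\alpha(c)$ is the smallest minimizer of $E-F_U$ on $A$, which depends on $c$ only through $U$.
\done

A \textit{run} $(J,a,U,\gamma)$ consists of an interval $J\subseteq C$ on which $\alpha(c)=a$ and $U_c=U$, together with the number $\gamma=\lambda+E(a)-F_U(a)$.
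For $c\in J$ we have
\begin{equation}
\lambda+\min_{a'\in A}\,\{E(a')+g(a',c)\}=\gamma+F_U(c)\qquad\text{and}\qquad U\supseteq\{x^*\ge c\}, \label{eqn:run}
\end{equation}
where the inclusion follows from~(\ref{eqn:sandwich}).
By Proposition~\ref{prop:runs} and~(\ref{eqn:sandwich}), the number of maximal runs in $C$ is at most
\begin{equation}
1+\bigl|\{v:\ \min A<x^*_v<\max C\}\bigr|. \label{eqn:count}
\end{equation}

Algorithm~\ref{alg:main} represents $E$ by runs.
It repeatedly halves the range of blocks, and at each division it finds the runs for links from the left half to the right half.
It starts with one artificial run, having $J=\{0\}$, $U=V$ and $\gamma=-nH$, which represents $E(0)=0$.

\begin{algorithm}
\hrulefill
\begin{tabbing}
\hspace{0.3in}\=\hspace{0.25in}\=\hspace{0.25in}\=\kill
\>\textsf{procedure solve}$(i,j)$\qquad \{the initial call is \textsf{solve}$(0,r+1)$\}\\
\>\>\textsf{if} $i=j$ \textsf{then return}\\
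\>\>$h=\lfloor(i+j)/2\rfloor$;\quad $A=B_i\cup\cdots\cup B_h$;\quad $C=B_{h+1}\cup\cdots\cup B_j$\\
\>\>\textsf{solve}$(i,h)$\\
\>\>\textsf{transfer}$(A,\ C,\ \{x^*\ge\max C\},\ \{x^*>\min A\})$\\
\>\>\textsf{join adjacent output runs that have the same set, and store the resulting runs}\\
\>\>\textsf{solve}$(h+1,j)$\\[8pt]
\>\textsf{procedure transfer}$(I,J,S,T)$\\
\>\>\textsf{if} $J=\emptyset$ \textsf{then return}\\
\>\>$c=$ \textsf{midpoint of} $J$\\
\>\>\textsf{divide} $I$ \textsf{into intervals on which} $U(\cdot,c)$ \textsf{is constant}\qquad\{Proposition~\ref{prop:chain}\}\\
\>\>$a=$ \textsf{smallest minimizer of} $E(\cdot)+g(\cdot,c)$ \textsf{on} $I$\qquad\{binary searches on~(\ref{eqn:convex})\}\\
\>\>$U=U(a,c)$;\quad $\gamma=\lambda+E(a)-F_U(a)$\\
\>\>\textsf{if} $S=T$ \textsf{then output} $(J,a,U,\gamma)$\\
\>\>\textsf{else}\\
\>\>\>\textsf{transfer}$(\inter{\min I}{a},\ \inter{\min J}{c-1},\ U,\ T)$\\
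\>\>\>\textsf{output} $(\{c\},a,U,\gamma)$\\
\>\>\>\textsf{transfer}$(\inter{a}{\max I},\ \inter{c+1}{\max J},\ S,\ U)$
\end{tabbing}
\vspace*{-0.1in}
\hrulefill
\caption{Optimal path with a charge of $\lambda$ per link}\label{alg:main}
\end{algorithm}

\begin{proposition}\label{prop:penalty}
Algorithm~\ref{alg:main} finds a proper path minimizing cost plus charges, using $O(\log^3W)$ rounds, $O(n\log^4W)$ evaluations of functions $F_U$, and $n\log^{O(1)}W$ additional time.
\end{proposition}
\pf
We prove that the runs are correct by induction on the order in which they are found.
Each pair $a<c$ from different blocks has $a\in A$ and $c\in C$ in exactly one call of \textsf{solve}.
By~(\ref{eqn:DP}) and~(\ref{eqn:run}), $E(c)$ is therefore the minimum of $\gamma+F_U(c)$ over all runs containing $c$.
When a call of \textsf{solve} starts its transfer, every run that meets $A$ has already been stored.
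This is because such a run is either the artificial one, or comes from within the completed call \textsf{solve}$(i,h)$, or comes from an enclosing call whose right half contains $A$.

Every call of \textsf{transfer} satisfies
$$
\alpha(c)\in I\ \text{ for all } c\in J,\qquad S\subseteq U(a,c)\subseteq T\ \text{ for all } a\in I,\ c\in J.
$$
For the first call this follows from~(\ref{eqn:sandwich}).
The recursive calls preserve the first condition by Proposition~\ref{prop:runs}, and the second by Proposition~\ref{prop:nested}.
Hence Proposition~\ref{prop:chain} applies to the pairs $(t,c)$, $t\in I$, and the smallest minimizer on $I$ is $\alpha(c)$.
If $S=T$ then $U_c$ is constant on $J$, so by Proposition~\ref{prop:runs} all of $J$ is a run.

To find the minimizer, let $I'\subseteq I$ be one of the intervals on which $U(\cdot,c)$ is a fixed set $X$.
Let $(J',a',Y,\gamma')$ be a stored run that meets $I'$, and consider
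\begin{equation}
\gamma'+F_Y(t)-F_X(t)+F_X(c),\qquad t\in I'\cap J'. \label{eqn:convex}
\end{equation}
For each $t\in I$, the least of the expressions~(\ref{eqn:convex}) defined at $t$ is $E(t)+g(t,c)$.
By~(\ref{eqn:sandwich}) and~(\ref{eqn:run}), $X\subseteq\{x^*>t\}\subseteq Y$.
Thus $F_Y-F_X$ is a linear function plus the sum of the losses on $Y\setminus X$, and so~(\ref{eqn:convex}) is convex in $t$.
A binary search on its successive differences finds its smallest minimizer with $O(\log W)$ evaluations.
Doing this for every intersecting pair $I'$, $J'$ gives $\alpha(c)$, $U_c$ and $E(\alpha(c))$.

For the time, fix a depth of \textsf{solve} and a depth of \textsf{transfer}.
There are $O(\log^2W)$ such choices.
Calls of \textsf{solve} at one depth have disjoint ranges of values, so their transfers start with disjoint free sets, and each call of \textsf{transfer} divides its free set between its two children.
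Hence the calls under consideration have disjoint free sets, and together they use $O(\log W)$ rounds.
Each of them is either one of at most $r+1$ initial calls or a child of a call with a nonempty free set.
So there are $O(n)$ of them, and they produce $O(n)$ intervals $I'$.
Listed from left to right, each of these intervals ends no later than the next begins.

The runs stored by any one depth of \textsf{solve} are disjoint, and by~(\ref{eqn:count}) there are $O(n)$ of them.
We keep them in a sorted array.
Each $I'$ meets a consecutive range of this array, and the range of a later interval starts no earlier than this range ends.
Thus there are $O(n)$ intersecting pairs per array, and $O(n\log W)$ over all arrays.
This gives $O(n\log^2W)$ evaluations for each choice of the two depths, as required.

Finally, to trace back the path, start at $c=L+1$ and repeatedly move to the value $a$ of the best run containing $c$.
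There are at most $r+1$ moves, and each examines one run per array.
\done

\subsection{From a Penalty to $b$ Steps}

\noindent\textit{Proof of Theorem~\ref{thm:main}:\,}
The gains $d_k=e(k-1)-e(k)$, $k\in\inter{1}{L}$, are nonnegative integers.
They are nonincreasing by Proposition~\ref{prop:splice}, and $0<d_1\le nH+M$.
For an integer $\ell\ge0$, let $k(\ell)$ be the number of gains greater than $\ell$.
This is the unique minimizer of $e(k)+(\ell+\frac12)k$.
With $\lambda=\ell+\frac12$, Algorithm~\ref{alg:main} therefore returns an optimal $k(\ell)$-path.

Use binary search to find the least $\ell\in\inter{0}{nH+M}$ with $k(\ell)\le b$.
If $\ell=0$ then the path found has cost $e(L)$ and is optimal for $b$.
Otherwise let $k_1=k(\ell)$ and $k_2=k(\ell-1)$, so that $k_1\le b<k_2\le n$.
All gains $d_k$ with $k_1<k\le k_2$ equal $\ell$, and hence
$$e(k_1)+e(k_2)=e(b)+e(k_1+k_2-b).$$
Splice the optimal $k_1$-path and $k_2$-path by Proposition~\ref{prop:splice}.
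The equation shows that both resulting paths are optimal, and one of them is a $b$-path.
Proposition~\ref{prop:chain} converts it into a function.

Altogether there are $O(\log^4W)$ rounds and $O(n\log^5W)$ evaluations of functions $F_U$, which gives both bounds in the theorem.
\done

The graph was used only to compute $\kappa$ and to perform cuts.
Everything else depends only on submodularity, and the smallest minimizer of a submodular function can be found in polynomial time~\cite{GLS}.
This gives

\begin{corollary}\label{cor:submodular}
Let $\kappa$ be any integer-valued submodular function with $\kappa(\emptyset)=0$ and $|\kappa|\le W$, and let the losses be convex, all given by evaluation procedures.
Then $\sum_vf_v(x_v)+\sum_{t\ge1}\kappa(\{x\ge t\})$ can be minimized over the $b$-step functions $x:V\to\inter{1}{L}$ in time polynomial in $n$ and $\log W$.
$\Box$
\end{corollary}

The second sum is the Lov\'asz extension of $\kappa$.

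\section{$L_p$ Reduced Isotonic Regression}\label{sec:Lp}

We now return to~(\ref{eqn:Lp}), where the regression may take arbitrary real values.

\begin{theorem}\label{thm:Lp}
Given a dag, integer weighted values with $n,m,|y_v|,w_v\le W$, and a number of steps $b$, an optimal $L_1$ $b$-step reduced isotonic regression can be found in $(n+m)^{1+o(1)}\log^{O(1)}W$ time.
For fixed rational $p>1$ and any $0<\epsilon<1$, an isotonic $b$-step function for which~(\ref{eqn:Lp}) is within $\epsilon$ of optimal can be found in $(n+m)^{1+o(1)}\log^{O(1)}(W/\epsilon)$ time.
\end{theorem}
\pf
Applying a nondecreasing map to the values of an isotonic $b$-step function gives another one.
In particular, we may assume that all values lie in $[-W,W]$.

For $p=1$, replace each value $z$ by $\lfloor z+\theta\rfloor$, using one $\theta$ chosen uniformly from $[0,1)$.
The losses are linear between consecutive integers, so the expected error is unchanged.
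Hence some optimal regression has integer values, and after a translation Theorem~\ref{thm:main} applies with $N\le2n$.

For $p>1$, rounding down to multiples of $1/K$ changes~(\ref{eqn:Lp}) by at most $nWp(2W)^{p-1}/K$.
This is at most $\epsilon/2$ for some integer $K=W^{O(1)}/\epsilon$.
Number the grid points by $z\in\inter{1}{L}$, and let $\delta=1/\lceil12nL^2/\epsilon\rceil$.
The loss of $v$ at a distance of $t$ grid points from $y_v$ is $w_v(t/K)^p$.
On each range $2^j\le t<2^{j+1}$, the Taylor series of $t^p$ about $\frac32\,2^j$ converges geometrically.
So the loss is within $\delta$ of a piecewise polynomial $h_v(z)$ whose degree and number of segments are $O(\log(W/\epsilon))$.
The coefficients can be taken to be rationals of $\log^{O(1)}(W/\epsilon)$ bits with a common denominator.

The second differences of $h_v$ are at least $-4\delta$, so $h_v(z)+2\delta z^2$ is convex on \inter{1}{L}.
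Using these losses changes the total for any function by at most $3n\delta L^2\le\epsilon/4$.
Their exact minimizer is therefore within $\epsilon$ of the true optimum.
After clearing denominators, Theorem~\ref{thm:main} finds it in the stated time.
\done

For observations on $d$ independent variables, ordered componentwise, the dag need not be dense.
For fixed $d$ the order on $n$ points can be embedded in a dag with $O(n\log^dn)$ vertices and arcs, constructed in $n\log^{O(1)}n$ time~\cite{StoutMulti}.
Give the added vertices weight 0.
An isotonic function extends to them without new values: use the largest value at an original predecessor, or the smallest value of the function if there is no such predecessor.
Thus for multidimensional data Theorem~\ref{thm:Lp} holds with $n^{1+o(1)}$ in place of $(n+m)^{1+o(1)}$.

The argument used both the convexity of the losses and the linear growth of the arc penalties.
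Neither can be dropped.

\begin{theorem}\label{thm:hard}
The following are NP-hard, even to within an additive error of $n^{-O(1)}$.
\begin{enumerate}
\item[a)] For any fixed $0<p<1$, minimizing~(\ref{eqn:Lp}) over isotonic $b$-step functions, with unit weights, on a disjoint union of 2-element chains.
\item[b)] Minimizing $\sum_v(x_v-y_v)^2+\mu\sum_{(u,v)}(x_u-x_v)^2$ over $b$-step functions, given a graph and $\mu>0$.
\end{enumerate}
\end{theorem}
\pf
We reduce from vertex cover and minimum bisection, both of which are NP-hard~\cite{GJS}.
Let the given graph have vertex set \inter{1}{s}.

a) For each edge $\{i,j\}$, $i<j$, create an arc $(u,v)$ on two new vertices, with $y_u=j$ and $y_v=i$.
If $x_u\le x_v$ then $\sigma=|x_u-j|$ and $\tau=|x_v-i|$ satisfy $\sigma+\tau\ge j-i$, so this chain contributes $\sigma^p+\tau^p\ge(j-i)^p$.
Equality holds if $x_u=x_v\in\{i,j\}$.
A vertex cover of size $b$ therefore attains the bound on every chain.
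If there is no such cover, round the values of $x$ to the nearest integers and take an edge that they do not cover.
On its chain $\sigma,\tau\ge\frac12$.
Since $\sigma^p+\tau^p-(\sigma+\tau)^p$ increases in each argument, this chain exceeds its bound by at least the positive constant $2^{1-p}-1$.

b) Let $s$ be even.
Create vertices $i^-$ and $i^+$ with values $10i-1$ and $10i+1$, and for each edge $\{i,j\}$ create arcs $(i^-,j^-)$ and $(i^+,j^+)$.
Let $b=3s/2$, $\mu=s^{-6}$, and $R(x)=\sum_{(u,v)}(x_u-x_v)^2$.
Fix a partition of the $2s$ vertices into at most $b$ parts, and let $\bar x$ be the mean of $y$ on each part.
If $h$ is constant on the parts then, by the convexity of $R$, the objective at $\bar x+h$ is at least
$$\|\bar x-y\|^2+\mu R(\bar x)+\|h\|^2+\mu\langle\nabla R(\bar x),h\rangle,$$
with equality at $h=0$.
Since $\|\nabla R(\bar x)\|^2=O(s^5)$, the optimum for this partition is $\|\bar x-y\|^2+\mu R(\bar x)-o(\mu)$.
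Also $\mu R(\bar x)=O(s^{-2})$.

A part with $t$ vertices contributes at least $2(t-1)$ to $\|\bar x-y\|^2$.
Equality holds for singletons and for the pairs $\{i^-,i^+\}$, and any other part contributes at least 4 more.
Hence $\|\bar x-y\|^2=s$ if exactly $s/2$ of these pairs are merged and all other parts are singletons, while otherwise it is at least $s+2$.
In the first case $R(\bar x)=R(y)+2q$, where $q$ is the number of edges between merged and unmerged indices.
Thus for large $s$ the optimum, known to within $\mu/2$, determines the minimum bisection.
\done

\section{Final Comments}

Limiting the number of steps turns a convex problem into a nonconvex one, and for losses such as $L_1$ the solution cannot be obtained by merging the pieces of the unrestricted regression.
Nonetheless $O(\log^4W)$ rounds of minimum cuts suffice, for any graph, any convex losses, and any $b$.
We have not tried to minimize the logarithmic factors, and have not implemented the algorithm.
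The flow algorithm of~\cite{Brand} is of theoretical interest, but any minimum cut routine can be used in its place, including those specialized to trees or grids.

One may wish to restrict the regression to a given list of $\ell$ values, or to charge a different amount for each value used.
For general losses such ``label costs'' make the problem NP-hard~\cite{Delong}.
For~(\ref{eqn:Phi}) they do not: by Proposition~\ref{prop:nested}, $O(\ell^2)$ cuts reduce the problem to a shortest path with a bounded number of links.

Hardwick and Stout~\cite{HardwickStout} noted that rules for choosing the number of steps can be subtle because they are applied repeatedly.
Proposition~\ref{prop:splice} removes one source of difficulty.
Each additional step gains no more than the one before, so a small gain is never followed by a large one.
Stopping when the next gain is below $\lambda$ thus minimizes $e(b)+\lambda b$ over all $b\ge1$.
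The statistical choice of $\lambda$ is a separate question.

Finally, our running times depend on the number of bits in the data, and for $p>1$ the real-valued problem is solved to a prescribed precision.
It would be interesting to obtain a comparable bound in terms of $n$ and $m$ alone.
Our results also do not address the variant in which each step is required to be connected.

\end{document}
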